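# Polynomial-Time Global Solution of Two Classes of Quadratic Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic programs with linear complementarity constraints of Chen and Ye when the state matrix is a Stieltjes matrix, the control weight is diagonal and each control acts positively at one node. Under sign conditions on the targets we compute an exact global solution, although there may be exponentially many local solutions. For tracking in the energy norm, any control bounds and any positive control cost are allowed, and the running time is polynomial in the input size and one spectral radius. For the corresponding obstacle problem it is polynomial in the input size alone. For Euclidean tracking without control bounds, it is polynomial once the control cost exceeds an explicit threshold. The spectral radius and the threshold are bounded independently of the mesh for the finite difference Laplacian on a cube. Without the sign conditions, or without the threshold, the problems are NP-hard.

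**Key words:** Mathematical programs with equilibrium constraints, global optimization, Stieltjes matrices, submodularity, obstacle problem.

## 1 Introduction

Chen and Ye [8] studied the quadratic program with linear complementarity constraints (QPLCC)

$$\begin{array}{ll}\min & \frac12\|y-y_d\|_H^2+\frac{\alpha}{2}\|u-u_d\|_M^2\\ \text{s.t.} & 0\le Nu-Ay\ \perp\ Nu-Ay-Dy\ge 0,\quad u\in U,\end{array}\tag{1.1}$$

where $y\in R^n$, $u\in R^m$, $\alpha>0$, $U$ is a polyhedron, the matrices $H,M,A,D$ are symmetric positive definite, and $D=\mathrm{diag}(d_i)$. With $y^+=\max(0,y)$, the complementarity constraint reads

$$Ay+Dy^+=Nu.\tag{1.2}$$

This equation has a unique solution $y(u)$. We denote the objective value at $(y(u),u)$ by $J(u)$.

Throughout the paper we assume the following.

- $A$ is a Stieltjes matrix, that is, its off-diagonal entries are nonpositive.
- $M$ is diagonal, and $N\ge0$ has at most one nonzero entry in each column.
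- $U$ is a nonempty closed box, possibly unbounded, and all data are rational.

These assumptions cover finite difference models of the control of $-\Delta y+\max(0,y)=u$ [9] in every dimension, with controls on the whole domain or on a part of it.

Put $\psi(u)=\frac\alpha2\|u-u_d\|_M^2$, and let $\hat u(p)$ be the minimizer of $\psi(u)+p^TNu$ over $U$. For $\chi\in[0,1]^n$ put $D_\chi=D\,\mathrm{diag}(\chi)$ and $L_\chi=A+D_\chi$. Because the constraint functions are linear, every local solution is M-stationary [21, Theorem 2.2]. By [8, Lemma 2.2], which does not use the rank assumption made there, it follows that there are $\chi$ and $p$ with

$$D_\chi y=Dy^+,\qquad L_\chi p=H(y-y_d),\qquad u=\hat u(p).\tag{1.3}$$

Chen and Ye proved that an M-stationary point is the unique global solution if $p\le0$; their multiplier is $s=-p$. For related control problems, Ahmad Ali, Deckelnick and Hinze [1, 2] certify global optimality by bounds on the multipliers. Christof and Wachsmuth [10] give a convex reformulation when the obstacle is subharmonic. General QPLCCs can be solved by decomposition methods [5], but no polynomial bound is available for them.

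The present paper treats the opposite sign. For $p\ge0$ the kinks of the state equation act concavely, and there may be $2^n$ strict local solutions (Example 5.1). Let $\bar u=\hat u(0)$ be the projection of $u_d$ onto $U$, and let $\bar y=y(\bar u)$. Our results are as follows.

**(a)** Let $H=A$ and

$$Ay_d+D\bar y^+\le\min(0,N\bar u).\tag{1.4}$$

For every $\alpha>0$ and every box $U$, an exact global solution can be computed in time polynomial in the input size and the spectral radius of $A^{-1}D$ (Theorem 3.2). For the obstacle problem, which is the limit $D\to\infty$, the condition becomes $Ay_d\le\min(0,N\bar u)$, and the time is polynomial in the input size alone (Corollary 3.1).

**(b)** Let $H\ge0$ entrywise and $U=R^m$. Let $C=NM^{-1}N^T$, and let $\tau_H,\tau_C>0$ satisfy the entrywise inequalities

$$A^{-1}HA^{-1}\le\tau_H(A+D)^{-1},\qquad A^{-1}CA^{-1}\le\tau_C(A+D)^{-1}.\tag{1.5}$$

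If

$$Hy_d\le0\le Nu_d\qquad\text{and}\qquad\alpha\ge9\tau_H\tau_C,\tag{1.6}$$

then an exact global solution can be computed in polynomial time (Theorem 4.1).

**(c)** Omitting (1.4), or omitting either the sign condition or the bound on $\alpha$ in (1.6), gives an NP-hard problem (Theorem 5.1).

We know of no earlier polynomial algorithm for these nonconvex problems. The closest algorithmic results concern Stieltjes quadratic programs with indicator variables [3, 16]. They rest on submodularity in the binary variables, so that the Lovász extension [17] is convex. The corresponding set function in (a) is not submodular. Our main observation is that it still has a convex extension, on a cube deformed by the state equation. Convex envelopes arising from polyhedral subdivisions are studied in [19].

We also need to minimize continuous submodular functions to exponentially small error. General discretization methods [4] are polynomial in $1/\varepsilon$ rather than $\log(1/\varepsilon)$; see also the discussion in [7]. Section 2 gives a method that suffices here. Sections 3, 4 and 5 prove (a), (b) and (c).

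We use the following notation. Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the vector of ones, $e_i$ is the $i$th unit vector, and $\mathrm{spr}$ is the spectral radius. A set $E\subseteq\{1,\dots,n\}$ is identified with its indicator vector, and $\{y>0\}$ means $\{i:y_i>0\}$. Running times refer to the bit model.

## 2 Minimization by grid refinement

We begin with some standard facts. If $Z$ has nonpositive off-diagonal entries and $Z^T\varphi>0$ for some $\varphi>0$, then $Z^{-1}\ge0$. For diagonal matrices $0\le\Lambda\le\Lambda'$ we have $0\le(A+\Lambda')^{-1}\le(A+\Lambda)^{-1}$. Subtracting two copies of (1.2) gives

$$y(u')-y(u)=L_\chi^{-1}N(u'-u)\quad\text{for some }\chi\in[0,1]^n,\tag{2.1}$$

so $y(\cdot)$ is nondecreasing. The map $\hat u$ is nonincreasing, and $(N\hat u(p))_i$ depends only on $p_i$. Hence

$$N\hat u(p)-N\hat u(p')=\Lambda(p'-p)\quad\text{for some diagonal }\Lambda\ge0.\tag{2.2}$$

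Below, $\Lambda$ always denotes such a matrix. Convex quadratic programs can be solved exactly in polynomial time [15]. In particular $y(u)$ can be computed in polynomial time.

**Lemma 2.1** *There is a polynomial $\pi$ with the following property. If the input size is $S$, an exact global solution can be computed in polynomial time from any rational $u\in U$ with $J(u)\le\min J+2^{-\pi(S)}$.*

**Proof:** Prescribing $y_i\ge0$ or $y_i\le0$ for each $i$ splits (1.1) into $2^n$ strictly convex quadratic programs. The feasible ones have rational optimal values of polynomial size. Distinct values therefore differ by more than $2^{-\pi(S)}$ for a suitable $\pi$. Any of these programs that contains $(y(u),u)$ has value $\min J$, and we solve it. ∎

**Definition 2.1** *A function $g$ on a box $T$ has decreasing increments if $g(t+h)-g(t)\ge g(t'+h)-g(t')$ whenever $t\le t'$, $h\ge0$ and the four points lie in $T$.*

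A locally Lipschitz function on a box with interior has this property if $\nabla g(t')\le\nabla g(t)$ for all $t<t'$ outside a null set. To see this, integrate along almost every translate of the two segments and use continuity. A continuous function with decreasing increments is concave in each coordinate. It is also submodular:
$$g(\min(s,t))+g(\max(s,t))\le g(s)+g(t).$$

The next theorem combines discretization [4] with successive refinement, a device familiar from separable convex optimization [14].

**Theorem 2.1** *Let $T\subset R^k$ be a compact rational box and $Q$ a rational positive diagonal matrix. Let $f=\frac12\|\cdot\|_Q^2+g$, where $g$ is continuous, has decreasing increments and can be evaluated exactly in polynomial time. Let $K\ge2$ and $\kappa\ge1$. Suppose that every chain $t^1\le\dots\le t^K$ in $T$ has two members $s=t^i$, $t=t^j$, $i<j$, with*

$$f\Big(\frac{s+t}2\Big)\le\frac{f(s)+f(t)}2-\frac{\|s-t\|_Q^2}{8\kappa}.\tag{2.3}$$

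*Then $f$ can be minimized to within $\varepsilon$ in time polynomial in the input size, $K$, $\kappa$ and $\log(1/\varepsilon)$.*

**Proof:** Discard the fixed coordinates and scale the others by powers of two, so that $1\le Q_{ii}\le4$. Then $f$ is submodular and $f(t)-2t_i^2$ is concave in $t_i$. Let $f^*=\min_Tf$.

For a mesh size $h$, divide each side of $T$, starting from its left end, into cells of length $h$; the last cell may be shorter. We maintain a list of cells for each coordinate. Initially $h$ is the largest side length and each list has one cell. Put $\delta=kh^2/2$. One round is as follows.

1. Let $S_i$ be the set of endpoints of the cells in list $i$. Compute the minimum $v$ of $f$ over $\prod_jS_j$.
2. Call $s\in S_i$ *good* if some $t\in\prod_jS_j$ has $t_i=s$ and $f(t)\le v+\delta$. Determine all good values.
3. Keep the cells with a good endpoint, halve $h$, and subdivide the kept cells.

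Steps 1 and 2 are submodular minimizations on products of finite chains. They take time polynomial in $\sum_i|S_i|$ and the sizes of the numbers involved [13, Section 10.3].

Fix a minimizer $t^*$, and suppose that each $t_i^*$ lies in a listed cell. Round the coordinates independently to the endpoints of these cells, preserving their means. Each coordinate has variance at most $h^2/4$, so its rounding raises the expectation of $f$ by at most $h^2/2$. Some rounded point therefore has value at most $f^*+\delta\le v+\delta$. Thus $v\le f^*+\delta$, and the cells containing the $t_i^*$ are kept. By induction this holds in every round, and we stop when $\delta\le\varepsilon$.

It remains to bound the lengths of the lists. Put $R=2h\sqrt{\kappa Kk}$. Suppose that $S_i$ contains $K$ good values whose pairwise distances exceed $R$. They are the $i$th coordinates of $K$ points at which $f\le f^*+2\delta$. Apply a sorting network to these points, where each comparison replaces a pair by its componentwise minimum and maximum. The result is a chain with the same set of $i$th coordinates. By submodularity, the sum of $f-f^*$ over this chain is at most $2K\delta$. Now (2.3) gives $R^2/(8\kappa)<K\delta$, which contradicts the choice of $R$.

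The good values therefore lie in $K-1$ intervals of length $R$. Hence the next list has at most $4K(R/h+2)=8K(\sqrt{\kappa Kk}+1)$ cells. ∎

## 3 Tracking in the energy norm

In this section $H=A$ and $c=-Ay_d$. Both $\bar u$ and all global solutions satisfy $\psi(u)\le J(\bar u)$. We may therefore assume that $U$ is bounded, with bounds of polynomial size. For $t\in R^n$ and $y=y(u)$ define

$$J_t(u)=\tfrac12\|y\|_A^2+\tfrac12\|y^+\|_D^2+c^Ty-t^TDy^++\psi(u),\qquad g(t)=\min_{u\in U}J_t(u).$$

Then

$$J_t(u)+\tfrac12\|t\|_D^2=J(u)+\tfrac12\|t-y(u)^+\|_D^2-\tfrac12\|y_d\|_A^2.\tag{3.1}$$

We first compute $g(t)$ by convex optimization, and then minimize over $t$ by Theorem 2.1.

**Definition 3.1** *A vector $t$ is admissible if $t\ge0$ and $c-Dt>\max(0,-N\bar u)$.*

Fix an admissible $t$. For $\chi\in[0,1]^n$ consider the strictly convex program

$$V(\chi)=V(\chi,t)=\min\big\{\tfrac12y^TL_\chi y+(c-D_\chi t)^Ty+\psi(u):\ L_\chi y=Nu,\ u\in U\big\}.\tag{3.2}$$

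Let $(y_\chi,u_\chi)$ be its solution. Its multiplier $p$ satisfies

$$u_\chi=\hat u(p),\qquad L_\chi p-N\hat u(p)=c-D_\chi t.\tag{3.3}$$

Put

$$G=L_\chi^{-1},\qquad a=a_\chi=G(c+At),\qquad b=b_\chi=p+t.$$

Then $y_\chi=b-a$ and $a=t+G(c-D_\chi t)>0$. By (2.2), $(L_\chi+\Lambda)p=c-D_\chi t+N\bar u>0$, so $b>0$. Moreover, (2.2) and (3.3) give

$$(L_{\chi'}+\Lambda)(b_{\chi'}-b_\chi)=-(D_{\chi'}-D_\chi)b_\chi.$$

Hence $b$ is Lipschitz and nonincreasing in $\chi$. Writing $\partial_j=\partial/\partial\chi_j$, we obtain

$$\partial_ja_i=-d_jG_{ij}a_j,\qquad \partial_jb_i\ge-d_jG_{ij}b_j,\tag{3.4}$$

where the inequality holds almost everywhere on each line in direction $j$.

After $y$ is eliminated, the objective in (3.2) equals

$$\tfrac12\|Nu+c+At\|_G^2-\tfrac12\|c+At\|_G^2-t^TNu+\psi(u).$$

Its minimizer is unique. By Danskin's theorem, $V$ is continuously differentiable, with

$$\partial_iV=\tfrac12d_i(a_i^2-b_i^2),\qquad\nabla_tV=-D_\chi y_\chi.\tag{3.5}$$

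We call a set $E$ *optimal* if it minimizes $V$ among all subsets of $\{1,\dots,n\}$.

**Lemma 3.1** *If $E$ is optimal, then $D_Ey_E=Dy_E^+$, $y_E=y(u_E)$ and $V(E)=J_t(u_E)=g(t)$. The set $\{y_E>0\}$ is also optimal.*

**Proof:** By (3.4), $b_i/a_i$ is nondecreasing in $\chi_i$. By (3.5), the sign of $\partial_iV$ can only decrease as $\chi_i$ increases. Thus $V$ attains its minimum on each coordinate segment at an endpoint, and $E$ minimizes $V$ on the whole cube $[0,1]^n$.

The first order conditions at $E$ give $b_i\ge a_i$ for $i\in E$ and $b_i\le a_i$ for $i\notin E$. This means $D_Ey_E=Dy_E^+$. Therefore $y_E=y(u_E)$ and $V(E)=J_t(u_E)$. The remaining claims follow because $V(\{y(u)>0\})\le J_t(u)$ for every $u\in U$. ∎

The function $V$ need not be submodular. If $U$ is a single point, then $\partial_j\partial_iV=d_id_jG_{ij}(b_ib_j-a_ia_j)$, which is positive when $y_\chi>0$ and $G_{ij}>0$. The next lemma shows that a weighted form of the submodular inequality always holds.

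**Lemma 3.2** *Let $i\ne j$ and $i,j\notin F$. Put $\rho(\chi)=1/(a_ia_j\det L_\chi)$, and for a function $\phi$ of $\chi$ put*

$$\Delta\phi=(\rho\phi)(F\cup\{i,j\})-(\rho\phi)(F\cup\{i\})-(\rho\phi)(F\cup\{j\})+(\rho\phi)(F).$$

*Then $\Delta\phi=0$ if $\phi$ is an affine function of $a_\chi$, and $\Delta V\le0$.*

**Proof:** We have $\partial_iG=-d_iGe_ie_i^TG$ and $\partial_i\log\det L_\chi=d_iG_{ii}$. Together with (3.4), this gives

$$\omega_i:=\partial_i\log\rho=d_iG_{ij}\frac{a_i}{a_j},\qquad\omega_j:=\partial_j\log\rho=d_jG_{ij}\frac{a_j}{a_i}.$$

Since $\partial_j(G_{ij}/a_j)=0$, we get $\partial_j\omega_i=-d_id_jG_{ij}^2=-\omega_i\omega_j$. Hence $\partial_j\partial_i\rho=0$, and

$$\rho^{-1}\partial_j\partial_i(\rho\phi)=\partial_j\partial_i\phi+\omega_j\partial_i\phi+\omega_i\partial_j\phi.\tag{3.6}$$

The right side vanishes for constants. It also vanishes for $\phi=a$, because

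$$\partial_ia=-d_ia_iGe_i,\qquad\partial_j\partial_ia=d_id_jG_{ij}(a_jGe_i+a_iGe_j).$$

For $\phi=V$, the relations (3.4) and (3.5) show that (3.6) is almost everywhere at most

$$d_id_jG_{ij}\Big[b_ib_j-a_ia_j+\frac{a_j(a_i^2-b_i^2)}{2a_i}+\frac{a_i(a_j^2-b_j^2)}{2a_j}\Big]=-d_id_jG_{ij}\frac{(a_jb_i-a_ib_j)^2}{2a_ia_j}\le0.$$

The function $\partial_i(\rho V)$ is Lipschitz. Integration over $(\chi_i,\chi_j)\in[0,1]^2$ therefore proves both claims. ∎

Define the affine map $q(a)=D^{-1}(c+At-Aa)$ and the polytope

$$P=\{a:0\le q(a)\le a\}=\{a_\chi:\chi\in[0,1]^n\}.$$

The two descriptions agree because $q(a)=\mathrm{diag}(\chi)a$ is equivalent to $a=a_\chi$. The support of $q(a_E)$ is $E$, and the support of $a_E-q(a_E)$ is the complement of $E$. The following procedure is in the spirit of the greedy algorithms in [6, 17].

**Lemma 3.3** *Every $a\in P$ has a unique representation $a=\sum_k\mu_ka_{E_k}$ with $E_1\supsetneq E_2\supsetneq\cdots$, $\mu_k>0$ and $\sum_k\mu_k=1$. For rational $a$ and $t$, it can be computed in polynomial time.*

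**Proof:** We use induction on the size of the support $E$ of $q(a)$. Every representation has $E_1=E$. If $E=\emptyset$, then $a=a_\emptyset$. Otherwise, comparison of the components of $q$ forces

$$\mu_1=\mu:=\min_{i\in E}\frac{q_i(a)}{(a_E)_i}>0.$$

Write $a=a_\chi$. Then $\chi\le E$, so $a\ge a_E$ by (3.4). If $\mu\ge1$, then $q(a)\ge q(a_E)$, and so
$$a-a_E=-A^{-1}D\big(q(a)-q(a_E)\big)\le0.$$
In this case $a=a_E$ and $\mu=1$.

If $\mu<1$, put $a'=(a-\mu a_E)/(1-\mu)$. Then $q(a')\ge0$, and its support is a proper subset of $E$. For $i\in E$ we have $a_i'-q_i(a')=(a_i-q_i(a))/(1-\mu)\ge0$. For $i\notin E$ we have $a_i'-q_i(a')=a_i'>0$. Thus $a'\in P$, and the induction hypothesis gives existence and uniqueness.

Uniqueness implies that the points $a_E$ along any chain are affinely independent. The weights thus solve a linear system of full column rank, so all numbers in the procedure have polynomial size. ∎

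By Lemma 3.3, the simplices spanned by chains form a triangulation of $P$. Define the continuous piecewise affine function $\hat V(a)=\sum_k\mu_kV(E_k)$.

**Theorem 3.1** *Let $t$ be admissible. Then the following statements hold.*

1. *$\hat V$ is convex on $P$, and $\min_P\hat V=g(t)$.*
2. *Unions and intersections of optimal sets are optimal.*
3. *For rational $t$, the value $g(t)$ and a minimizer of $J_t$ can be computed in polynomial time.*

**Proof:** 1. Two $n$-simplices with a common facet come from maximal chains that differ in exactly one member. One chain passes from some $F$ to $F\cup\{i,j\}$ through $F\cup\{i\}$, and the other through $F\cup\{j\}$. Let $\ell$ be the affine function that equals $\hat V$ on the first simplex. Lemma 3.2, applied to $V(\chi)-\ell(a_\chi)$, gives
$$V(F\cup\{j\})\ge\ell(a_{F\cup\{j\}}).$$
So $\hat V$ is convex across the common facet. It is therefore convex along generic segments in $P$, which avoid all faces of dimension at most $n-2$. By continuity it is convex on $P$. Its minimum is $\min_EV(E)$, which equals $g(t)$ by Lemma 3.1.

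2. If $E$ and $E'$ are optimal, then $a=(a_E+a_{E'})/2$ minimizes $\hat V$. Hence all sets in its chain are optimal. The supports of $q(a)$ and $a-q(a)$ show that the largest of these sets is $E\cup E'$ and the smallest is $E\cap E'$.

3. The epigraph of $\hat V$ is a polyhedron whose defining inequalities each have polynomial size. To separate a point $(a,z)$ from it, first test whether $a\in P$. If so, compute the chain of $a$ and extend it to a maximal chain. Then solve the $n+1$ corresponding programs (3.2) and interpolate their values. This gives an affine minorant of $\hat V$ that is exact at $a$.

By the equivalence of separation and optimization [13, Theorem 6.4.9], we obtain an exact minimizer of $\hat V$ in polynomial time. Any set $E$ in its chain is optimal, and $u_E$ minimizes $J_t$ by Lemma 3.1. ∎

**Corollary 3.1** *Let $H=A$, and replace (1.2) by the obstacle problem*

$$y\le0,\qquad Nu-Ay\ge0,\qquad y^T(Nu-Ay)=0.$$

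*If $Ay_d\le\min(0,N\bar u)$, then an exact global solution can be computed in polynomial time.*

**Proof:** For $u\in U$, let $y$ solve the obstacle problem and put $\xi=Nu-Ay$. Let $y^k$ solve (1.2) with $D=kI$. Multiplying $A(y^k-y)=\xi-k(y^k)^+$ by $y^k-y$ gives

$$\|y^k-y\|_A^2\le\|\xi\|\,\|(y^k)^+\|-k\|(y^k)^+\|^2\le\|\xi\|^2/(4k).$$

Up to a constant, the objective equals $(Nu/2+c)^Ty+\psi(u)$. Replace $c$ by $c+\eta\mathbf 1$ with $\eta>0$. Then $t=0$ is admissible, and
$$J_0(u)=(Nu/2+c+\eta\mathbf 1)^Ty^k+\psi(u).$$
Since $U$ is bounded, we can choose $k$ and $\eta$ of polynomial size so that these two functions differ on $U$ by less than half the tolerance in Lemma 2.1. That lemma holds for the obstacle problem with the same proof. Now apply Theorem 3.1. ∎

We return to (1.2) and let $t$ vary.

**Lemma 3.4** *Let $\bar t>0$ be admissible and $T=[0,\bar t]$. Then $g$ has decreasing increments on $T$. Moreover, $f=\frac12\|\cdot\|_D^2+g$ satisfies the chain condition (2.3) with $Q=D$, $K=n+2$ and $\kappa=1+\mathrm{spr}(A^{-1}D)$.*

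**Proof:** Every $t\in T$ is admissible. Let
$$X(t)=\{y_E(t)^+:E\text{ is optimal at }t\}.$$
If $E\subseteq E'$ are both optimal, then $b_{E'}\le b_E$. Hence $u_{E'}\ge u_E$, and $y_{E'}\ge y_E$ by Lemma 3.1 and (2.1). By Theorem 3.1, $X(t)$ therefore has a least and a greatest element.

For a fixed set $E$, (3.3) gives $(L_E+\Lambda)(p'-p)=-D_E(t'-t)$. Thus $u_E(t)$ and $y_E(t)$ are nondecreasing in $t$.

We claim that

$$t<t',\quad x\in X(t),\quad x'\in X(t')\quad\Longrightarrow\quad x\le x'.\tag{3.7}$$

Consider the segment $t_\theta=t+\theta(t'-t)$ and fix $\theta_0$. There are finitely many functions $V(E,t_\theta)$, and each is continuously differentiable in $\theta$. So for $\theta$ slightly larger than $\theta_0$, any set $E$ that is optimal at $\theta$ is optimal at $\theta_0$ and has the least slope among the sets optimal there.

By (3.5) and Lemma 3.1, this slope is $-(t'-t)^TDy_E(t_{\theta_0})^+$. Hence $y_E(t_{\theta_0})^+$ is the greatest element of $X(t_{\theta_0})$. Since $y_E$ is nondecreasing, every element of $X(t_\theta)$ dominates every element of $X(t_{\theta_0})$. The same argument with least elements applies to the left of $\theta_0$. Compactness and transitivity give (3.7).

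At interior points where $g$ is differentiable, $\nabla g(t)=-Dx$ with $x\in X(t)$. So (3.7) implies that $g$ has decreasing increments.

Next take a strictly increasing chain $t^1<\dots<t^{n+2}$ and elements $x^k\in X(t^k)$. Their supports are nested by (3.7), and they are optimal sets by Lemma 3.1. Two members of the chain therefore have a common optimal set $E$. The same holds for an arbitrary chain: apply this to $(1-\eta)t^k+\eta k\bar t/(n+2)$ and let $\eta\to0$ along a subsequence.

Thus $f\le f_E:=\frac12\|\cdot\|_D^2+V(E,\cdot)$ on $T$, with equality at these two members. We can write

$$f_E(t)=\min\big\{\tfrac12\|y\|_A^2+\tfrac12\|t-\mathrm{diag}(E)y\|_D^2+c^Ty+\psi(u):\ L_Ey=Nu,\ u\in U\big\}.$$

From $\|y\|_D^2\le(\kappa-1)\|y\|_A^2$ and the Cauchy–Schwarz inequality,

$$\|t\|_D^2\le\kappa\big(\|y\|_A^2+\|t-\mathrm{diag}(E)y\|_D^2\big).$$

Therefore $f_E-\|\cdot\|_D^2/(2\kappa)$ is a partial minimum of a jointly convex function, and it is convex. This proves (2.3). ∎

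**Lemma 3.5** *Under (1.4), every feasible point satisfying (1.3) has $p\ge0$ and $y\le\bar y$.*

**Proof:** Put $z=\bar y-y$. By (2.1) and (2.2), $L_{\chi'}z=\Lambda p$ for some $\chi'$. Together with (1.3), this gives

$$\begin{pmatrix}L_\chi+\Lambda&-D_{\chi'}\\-\Lambda&L_{\chi'}\end{pmatrix}\begin{pmatrix}p\\z\end{pmatrix}=\begin{pmatrix}A(\bar y-y_d)\\0\end{pmatrix}.$$

The right side is nonnegative by (1.4), since $A\bar y+D\bar y^+=N\bar u$. The matrix has nonpositive off-diagonal entries. For $\varphi=A^{-1}\mathbf 1>0$, its transpose maps $(\varphi,\varphi)$ to $(L_\chi\varphi,A\varphi)>0$. Its inverse is therefore nonnegative. ∎

In particular, under (1.4) the global optimality test $p\le0$ of [8] applies only when $p=0$.

**Theorem 3.2** *Let $H=A$ and let (1.4) hold. Then an exact global solution of (1.1) can be computed in time polynomial in the input size and $\mathrm{spr}(A^{-1}D)$.*

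**Proof:** Let $u^*$ be a globally optimal control. For $\eta>0$ put $\bar t=\bar y^++\eta\mathbf 1$ and $T=[0,\bar t]$. By Lemma 3.5, $y(u^*)^+\in T$.

Replace $c$ by $c+2\eta D\mathbf 1$. Up to a constant, this replaces $J$ by $J^\eta(u)=J(u)+2\eta\mathbf 1^TDy(u)$. By (1.4), $\bar t$ is now admissible. Theorem 3.1 evaluates $g$, and Lemma 3.4 supplies the other hypotheses of Theorem 2.1. We thus obtain an $\varepsilon$-minimizer $t$ of $f$ on $T$, together with a minimizer $u$ of $J_t$.

Comparing $(t,u)$ with $(y(u^*)^+,u^*)$ in (3.1), we find $J^\eta(u)\le J^\eta(u^*)+\varepsilon$. Since $U$ is bounded, numbers $\eta$ and $\varepsilon$ of polynomial size meet the tolerance of Lemma 2.1. ∎

## 4 Tracking in other norms

In this section $U=R^m$ and $H\ge0$ entrywise. This includes $H=I$ and the mass matrices of linear finite elements. The matrix $C=NM^{-1}N^T$ is diagonal and nonnegative, and we exclude the trivial case $N=0$.

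Constants satisfying (1.5) exist whenever $A$ is irreducible, because then $(A+D)^{-1}>0$. We use the least such constants, which are maxima of ratios of matrix entries. Inequalities of this type for Green functions were used by Sweers [18] to prove positivity for noncooperative elliptic systems. Here they make $J$ submodular after a change of the control variable.

**Theorem 4.1** *Let $U=R^m$ and $H\ge0$, and let (1.5) and (1.6) hold. Then an exact global solution of (1.1) can be computed in polynomial time.*

**Proof:** Put

$$\lambda=\frac1{3\tau_C},\quad\gamma=\alpha\lambda,\quad W=H+\gamma\lambda C,\quad r=\gamma Nu_d-Hy_d\ge0,\quad\varphi=A^{-1}r,$$

and let $G_\chi=(L_\chi+\lambda C)^{-1}$. The resolvent identity gives

$$A^{-1}\ge G_\chi\ge(A+D+\lambda C)^{-1}\ge(A+D)^{-1}-\lambda A^{-1}CA^{-1}\ge\tfrac23(A+D)^{-1}.$$

By (1.6), $\tau_H\le\gamma/3$. Therefore

$$A^{-1}WA^{-1}\le\tfrac23\gamma(A+D)^{-1}\le\gamma G_\chi\qquad\text{for all }\chi\in[0,1]^n.\tag{4.1}$$

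We use the variable $w=u+\lambda M^{-1}N^Ty(u)$. The map $u\mapsto w$ is bijective, since $y$ is recovered from

$$(A+\lambda C)y+Dy^+=Nw.\tag{4.2}$$

In this variable the objective is

$$f(w)=\psi(w)+\tfrac12y^TWy+r^Ty-\gamma y^TNw+\text{const}.$$

We verify the hypotheses of Theorem 2.1 with $Q=\alpha M$.

First we locate the solutions. At a global solution, (1.3) gives
$$L_\chi y=Nu_d-Cp/\alpha,\qquad L_\chi p=Hy-Hy_d.$$
Hence $\xi=\gamma|y|+|p|$ satisfies $\xi\le\varphi+S\xi$, where $S=\gamma^{-1}A^{-1}W\ge0$. By (4.1), $SA^{-1}\le\frac23A^{-1}$. So $S^k\to0$, and iteration gives $\xi\le3\varphi$. Since $w-u_d=M^{-1}N^T(\gamma y-p)/\alpha$, the solution lies in the box

$$T=[u_d-z,\,u_d+z],\qquad z=3M^{-1}N^T\varphi/\alpha.$$

Next we show that $f-\psi$ has decreasing increments on $\{w\ge u_d-z\}$. For such $w$ let $E=\{y>0\}$. Then

$$y=G_ENw\ge-\frac3\alpha A^{-1}CA^{-1}r\ge-\frac{3\tau_C}\alpha\varphi=-\frac\varphi\gamma.$$

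Together with (4.1), this yields

$$G_E(Wy+r)\ge G_Er-\gamma^{-1}A^{-1}WA^{-1}r\ge0.\tag{4.3}$$

The points $w$ with a given $E$ form a convex set on which $y$ is linear. Thus, almost everywhere,

$$\nabla(f-\psi)(w)=N^T\zeta(w),\qquad\zeta(w)=G_E(Wy+r)-2\gamma y.$$

Let $w'\ge w$. By (2.1) applied to (4.2), $y'-y=G_\chi N(w'-w)\ge0$ for some $\chi$. In particular $E\subseteq E'$. By (4.1) and (4.3),

$$\zeta(w')-\zeta(w)=(G_{E'}WG_\chi-2\gamma G_\chi)N(w'-w)-G_{E'}(D_{E'}-D_E)G_E(Wy+r)\le0.$$

This proves that $f-\psi$, and hence $f-\frac12\|\cdot\|_Q^2$, has decreasing increments.

Finally, the sets $E$ are nested along a chain. A chain of $n+2$ points therefore has two members $w,w'$ with the same $E$. On the segment between them $y$ and $u$ are affine, so

$$\frac{f(w)+f(w')}2-f\Big(\frac{w+w'}2\Big)\ge\frac\alpha8\|u-u'\|_M^2.$$

Here $w-w'=(I+\lambda M^{-1}N^TL_E^{-1}N)(u-u')$. This operator is self-adjoint in the $M$ inner product. Its eigenvalues lie in $[1,4/3]$, because $\mathrm{spr}(L_E^{-1}C)\le\mathrm{spr}(A^{-1}C)\le\tau_C$. Hence (2.3) holds with $K=n+2$ and $\kappa=16/9$. Theorem 2.1 and Lemma 2.1 complete the proof. ∎

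The following proposition shows that the constants in Theorems 3.2 and 4.1 stay bounded under mesh refinement. Its proof is a discrete version of the comparison between a heat kernel and its ground state [11].

**Proposition 4.1** *Let $A$ be the standard finite difference matrix of $-\Delta$ on $(0,1)^\nu$, with Dirichlet conditions and mesh size $h$. Let $D\le\delta I$. Then*

$$\mathrm{spr}(A^{-1}D)\le\frac\delta{4\nu},\qquad A^{-2}\le2^\nu e^{\delta/2}(A+D)^{-1}.$$

*In particular, (1.5) holds with $\tau_H=\tau_C=2^\nu e^{\delta/2}$ if $H=I$ and $C\le I$.*

**Proof:** For $\nu=1$, the eigenvectors are $\sin(k\pi x)$, with eigenvalues $\lambda_k=4h^{-2}\sin^2(k\pi h/2)$ for $1\le k\le1/h-1$. We have $\lambda_1\ge4$, which gives the first claim for every $\nu$. Moreover,

$$\lambda_k-\lambda_1=4h^{-2}\sin\tfrac{(k+1)\pi h}2\,\sin\tfrac{(k-1)\pi h}2\ge4(k^2-1).$$

We also have $|\sin k\pi x|\le k\sin\pi x$ and $\sum_{k\ge2}k^2e^{1-k^2}<1/4$. So for $t\ge1/4$, each entry of $e^{-tA}$ lies between $3/4$ and $5/4$ times the first term of its spectral expansion. Taking tensor products, we obtain for every $\nu$

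$$e^{-tA}\le(5/3)^\nu e^{-4(t-1/2)}e^{-sA},\qquad\tfrac14\le s\le\tfrac12\le t.$$

Averaging over $s$ gives

$$A^{-2}=\int_0^\infty te^{-tA}dt\le\Big(\frac12+\frac34\Big(\frac53\Big)^\nu\Big)\int_0^{1/2}e^{-sA}ds\le2^\nu e^{\delta/2}(A+\delta I)^{-1}.$$

It remains to note that $(A+\delta I)^{-1}\le(A+D)^{-1}$. ∎

## 5 NP-hard cases

In this section we show that the Stieltjes property alone does not make the problem tractable.

**Theorem 5.1** *Let $D=M=N=I$ and $U=R^n$, and let the Stieltjes matrix $A$ be part of the input. Computing a global solution of (1.1) is NP-hard in each of the following cases.*

*(i) $H=A$ and $\alpha=1$.*

*(ii) $H=I$ and $\alpha\ge9\tau_H\tau_C$, where $\tau_H,\tau_C$ satisfy (1.5).*

*(iii) $H$ is diagonal, $\alpha=1$ and $Hy_d\le0\le u_d$.*

**Proof:** We reduce from the maximum cut problem for connected graphs [12]. Take one coordinate for each vertex and one for each edge. Let $A=I-\epsilon B$, where $B$ is the symmetric 0-1 matrix of incidences between vertices and edges. The number $\epsilon$ is the reciprocal of a sufficiently large polynomial in $n$. In case (ii), let $\alpha=\max(1,9\tau_H\tau_C)$ with the least constants in (1.5). Put $\beta=1/\alpha\le1$. Below, $O(\cdot)$ hides factors that are polynomial in $n$ and independent of $\epsilon$ and $\alpha$.

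The vector $c=-\beta Hy_d$ can be chosen freely. Up to a constant, the objective divided by $\alpha$ is

$$\tfrac\beta2y^THy+c^Ty+\tfrac12\|Ay+y^+-u_d\|^2.\tag{5.1}$$

Our data will satisfy $c,u_d=O(1)$. Comparison with $y=0$ then shows that global solutions satisfy $y=O(1)$.

For a vertex $i$, let $H_{ii}=1$, and determine $c_i$ and $(u_d)_i$ from

$$2(u_d)_i-c_i=\sqrt{4+\beta},\qquad c_i-(u_d)_i=\sqrt{1+\beta}.$$

Both numbers are positive. For $\epsilon=0$, the vertex term in (5.1) has exactly two minimizers,
$$\sigma_+=(4+\beta)^{-1/2},\qquad\sigma_-=-(1+\beta)^{-1/2}.$$
Its excess $\phi(y_i)$ over its minimum is at least $\frac12\mathrm{dist}(y_i,\{\sigma_+,\sigma_-\})^2$.

For an edge $e$ in cases (i) and (ii), take $c_e=-3$ and $(u_d)_e=\omega:=-2$. For $\epsilon=0$, the edge term exceeds its value at zero by at least $|y_e|$. The terms of (5.1) that involve $\epsilon$ have Lipschitz constant $O(\epsilon)$ on the relevant ball. Hence $y_e=0$ at a global solution.

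In case (iii), take $c_e=0$, $(u_d)_e=\omega:=0$ and $H_{ee}=\epsilon^{-6}$. Then $y_e=O(\epsilon^3)$ at a global solution, and setting all $y_e$ to zero raises (5.1) by at most $O(\epsilon^3)$.

Now subtract $\deg(i)\big(\epsilon\omega+\epsilon^2(\sigma_++\sigma_-)\big)$ from each vertex entry $c_i$. This does not affect the preceding estimates or the signs required in (iii). When all edge coordinates vanish, (5.1) equals a constant plus

$$\Phi(y)=\sum_i\phi(y_i)+\frac{\epsilon^2}2\sum_{\text{edges }ij}(y_i+y_j-\sigma_+-\sigma_-)^2.$$

Round the vertex data to rationals with error at most $\epsilon^3$. The vertex part of a global solution then minimizes $\Phi$ up to $O(\epsilon^3)$. Since $\min\Phi=O(\epsilon^2)$, each $y_i$ is within $O(\epsilon)$ of $\sigma_+$ or $\sigma_-$. Moving each $y_i$ to the nearer of these values raises $\Phi$ by at most $O(\epsilon^3)$.

At such points, $\Phi$ equals $\frac12\epsilon^2(\sigma_+-\sigma_-)^2$ times the number of uncut edges, and $\sigma_+-\sigma_->1$. For small $\epsilon$, the resulting cut is therefore maximum. ∎

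The problems of Sections 3 and 4 can have nonglobal or multiple local solutions, as the following example shows.

**Example 5.1** Let $D=M=N=I$ and $U=R^n$.

(1) Let $H=A$, $\alpha=1$, $u_d=2\cdot\mathbf 1$ and $Ay_d=-3\cdot\mathbf 1$. For $A=I$ we have $\bar y=\mathbf 1$, and (1.4) holds strictly. Up to a constant, coordinate $i$ contributes $\frac52y_i^2-y_i$ for $y_i\ge0$ and $y_i^2+y_i$ for $y_i\le0$. All $2^n$ points of $\{1/5,-1/2\}^n$ are strict local solutions, and only one is global. These properties persist for all Stieltjes matrices close to $I$, including irreducible ones.

(2) Let $A$ be as in Proposition 4.1, let $H=I$, and let $\alpha\ge9\tau_H\tau_C$. Let $A\varphi=\mu\varphi$ with $\varphi>0$, and take $u_d=\varphi$ and $y_d=-\alpha(\mu+\frac12)\varphi$. Then (1.6) holds. On every mesh, both

$$y=-\frac{\alpha}{2(1+\alpha\mu^2)}\,\varphi\qquad\text{and}\qquad y=\frac{\alpha}{2(1+\alpha(\mu+1)^2)}\,\varphi$$

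are strict local solutions. Two such solutions persist for nearby rational data.

**Final Remark** The sign condition $p\le0$ of Chen and Ye makes a stationary point globally optimal. Under (1.4) the multiplier has the other sign, and stationarity no longer decides global optimality. For energy-norm tracking, the choice among the $2^n$ branches can nevertheless be made by convex minimization over the polytopes $P$. The algorithms given here rely on the ellipsoid method and on general submodular minimization, so they establish complexity bounds rather than practical methods. We do not know whether the dependence on $\mathrm{spr}(A^{-1}D)$ can be removed from Theorem 3.2, or whether Theorem 4.1 holds with control bounds.

## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for semilinear optimal control problems*, arXiv:1503.07086.

[2] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for optimal control of the obstacle problem*, arXiv:1810.08556.

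[3] A. Atamtürk and A. Gómez, *Strong formulations for quadratic optimization with M-matrices and indicator variables*, Math. Program., 170(2018), 141-176.

[4] F. Bach, *Submodular functions: from discrete to continuous domains*, Math. Program., 175(2019), 419-459.

[5] L. Bai, J.E. Mitchell and J.-S. Pang, *On convex quadratic programs with linear complementarity constraints*, Comput. Optim. Appl., 54(2013), 517-554.

[6] D. Bertsimas and J. Niño-Mora, *Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems*, Math. Oper. Res., 21(1996), 257-306.

[7] S. Burer, K. Natarajan and R. Willemsen, *On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems*, arXiv:2504.03996.

[8] X. Chen and J.J. Ye, *A class of quadratic programs with linear complementarity constraints*, Set-Valued Var. Anal., 17(2009), 113-133.

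[9] C. Christof, C. Clason, C. Meyer and S. Walther, *Optimal control of a non-smooth semilinear elliptic equation*, Math. Control Relat. Fields, 8(2018), 247-276.

[10] C. Christof and G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, arXiv:1906.09065.

[11] E.B. Davies and B. Simon, *Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians*, J. Funct. Anal., 59(1984), 335-395.

[12] M.R. Garey, D.S. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1(1976), 237-267.

[13] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] D.S. Hochbaum and J.G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM, 37(1990), 843-862.

[15] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20(1980), 223-228.

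[16] P. Liu, A. Atamtürk, A. Gómez and S. Küçükyavuz, *Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators*, arXiv:2404.04236.

[17] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, Berlin, 1983, 235-257.

[18] G. Sweers, *Positivity for a strongly coupled elliptic system by Green function estimates*, J. Geom. Anal., 4(1994), 121-142.

[19] M. Tawarmalani, J.-P.P. Richard and C. Xiong, *Explicit convex and concave envelopes through polyhedral subdivisions*, Math. Program., 138(2013), 531-577.

[20] D.M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res., 26(1978), 305-321. (The classical source for lattice and monotonicity properties of minimizers, of which Theorem 3.1(2) and (3.7) are analogues.)

[21] J.J. Ye, *Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints*, J. Math. Anal. Appl., 307(2005), 350-369.
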